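\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{scheme}{Scheme}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\tE}{\tilde{E}}
\newcommand{\EU}{E_{\mathrm{U}}}
\newcommand{\ENR}{\mathrm{ENR}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{Energy-Optimal Deterministic Joint Source--Channel Coding with an Unknown Noise Level and an Unknown Source Subspace}
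\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector is sent over an infinite-bandwidth additive white Gaussian noise channel. Given the receiver's side information, the vector is standard Gaussian on a $k$-dimensional affine subspace, up to an arbitrarily small error. The transmitter knows neither the subspace nor the noise level, and the ambient dimension is unbounded. For $k\to\infty$, we determine the minimum energy with which a deterministic transmitter can meet any given distortion--noise profile. The minimum is approached by layers of analog pulse position modulation (PPM) with Gaussian pulses; no deterministic digital or hybrid scheme does better. The converse rests on a Ramsey-type theorem: every bounded-energy map on a space of high enough dimension, continuous or not, acts as such a modulator on an almost isometric copy of any given finite set. In this model, Shannon's limit is unattainable even at a known noise level. For every profile, the energy is at most $\e$ times that needed by a transmitter that knows the subspace, and this factor is sharp.
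\end{abstract}

\section{Introduction}
\label{s:intro}

A low-energy sensor often knows little about the parties it serves. They differ in their noise levels. They also differ in what they have already learned about the measured signal, for instance from other sensors. One would like a single transmission to suit all of them.

The basic model consists of $k$ independent standard Gaussian samples and a continuous-time additive white Gaussian noise (AWGN) channel of two-sided spectral density $N/2$, used with energy $E$ per sample. If $N$ is known and $k\to\infty$, the least mean squared error is
\begin{align}
\label{eq:shannon}
    D=\e^{-2\ENR},\qquad \ENR\triangleq E/N .
\end{align}
For unknown $N$, K\"oken and Tuncel \cite{KT} asked for the least energy $E_{\min}(\mF)$ that guarantees $D\le \mF(N)$ for all $N$, where $\mF$ is a given \emph{distortion--noise profile}. The standard examples are
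\begin{align}
\label{eq:poly}
    \mF_L(N)=\frac{1}{1+(\tE/N)^L},\qquad L\ge1 .
\end{align}
This is the infinite-bandwidth form of broadcasting a Gaussian source with bandwidth expansion \cite{RFZ,TDS}. Linear modulation is optimal for $L=1$ \cite{KT}. For $L=2$, Baniasadi and Tuncel \cite{BT} (see also \cite{BKT}) showed that\footnote{The noise variance per dimension in \cite{BT} is $N$ rather than $N/2$. Their constants $0.9057$ and $2.3203$ are therefore halved here.}
\begin{align}
\label{eq:BT}
    0.452\,\tE\le E_{\min}(\mF_2)\le 1.161\,\tE .
\end{align}

Lev and Khina \cite{LK} approached the problem with layers of modulo-lattice modulation (MLM) \cite{RFZ,KZ}. MLM conveys a source $x=j+q$ to a receiver that knows $j$, where $j$ is arbitrary and hidden from the transmitter. They sent the last layer by analog pulse position modulation (PPM) \cite{LKppm}. Two of the directions they left open are the use of PPM in further layers, which their scheme needs for $L>2$, and universality with respect to the receiver's side information (SI), on which see \cite{BTsi,NTG}.

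In this work, we show that these two directions meet. We let the SI leave $k$ directions of an $m$-dimensional source unresolved, without the transmitter knowing which. This happens, for example, when the source is white and the receiver already holds $m-k$ linear measurements of it. The transmitter is deterministic, $m$ is unbounded, and the source may deviate from the Gaussian model by an arbitrarily small amount. For $k\to\infty$, we prove the following.
\begin{itemize}
\item The minimum energy $\EU(\mF)$ is given, for \emph{every} profile, by a variational formula in which no blocklength appears. Layers of analog PPM with Gaussian pulses approach it (Th.~\ref{thm:main}).
\item At a known noise level, one layer is optimal. The least distortion is $1-2\ENR/\e$ for $\ENR\le 3\e/8$. It always exceeds \eqref{eq:shannon}, and the ratio of the two tends to one as $\ENR\to\infty$ (Th.~\ref{thm:known}).
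\item For every profile, $E_{\min}(\mF)\le \EU(\mF)\le \e\, E_{\min}(\mF)$. The factor $\e$ is attained by $\mF_1$ (Th.~\ref{thm:e}).
\end{itemize}

The main step is the converse. It assumes no structure or regularity of the transmitter, so it covers quantizers, lattices and hash functions. We show that every bounded-energy transmitter contains a PPM modulator (Th.~\ref{thm:embed}), and that an admissible source can be placed on that part of it.

Two limitations should be noted. First, the general converse needs an enormous ambient dimension. For transmitters with a fixed Lipschitz constant, $m/k\to\infty$ suffices. Second, it does not cover shared randomness that grows with $m$, such as an $m$-dimensional dither. Private randomness and shared keys of bounded size yield at most time sharing. Both extensions are proved in Th.~\ref{thm:ext}. We do not determine $E_{\min}(\mF)$ itself.

Several ideas come from elsewhere. The role of shared randomness when only the receiver knows the source law was studied for lossless compression in \cite{JKKS,HS}. Schoenberg \cite{Sch} identified the mixtures of Gaussian kernels as the continuous radial kernels that are positive definite in every dimension. Aharoni, Maurey and Mityagin \cite{AMM} made arbitrary kernels invariant by averaging. Averaging does not suffice here, since the averaged kernel may have a larger distortion than the original one. We instead restrict the kernel to a suitable set, as in Milman's proof of Dvoretzky's theorem \cite{Mil}, and combine the spread vectors of Matou\v{s}ek and R\"odl \cite{MR} with the subsequence argument of Brunel and Sucheston \cite{BS}. Our formula for the PPM layers is of the replica-symmetric type known for spiked tensors \cite{LMLKZ}, and its proof adapts the approach of El Alaoui and Krzakala \cite{EK}. Encoders with isotropic kernels were studied by the replica method in \cite{Fyo}.

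Sec.~\ref{s:problem} states the problem. Secs.~\ref{s:gauss} and \ref{s:ramsey} collect the background. Sec.~\ref{s:main} presents the scheme and the results, and Sec.~\ref{s:numeric} evaluates them for polynomial profiles. Secs.~\ref{s:summary} and \ref{s:future} conclude. The main proofs are in the appendices.

\subsection{Notation}

Logarithms are natural. $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ denote the norm and inner product of a real separable Hilbert space. $Z$ denotes standard white noise on that space, so that $\ip{Z}{s}\sim\mathcal N(0,\norm{s}^2)$. Distinct noises are independent of each other and of the source. We write $\mmse(a|Y)\triangleq\bbE\norm{a-\bbE[a|Y]}^2$. The total mass of a measure $\mu$ is $|\mu|$. The group of finitely supported integer sequences is $\ints^{(\nats)}$. We set $\inf\emptyset=\infty$.

\section{Problem Statement}
\label{s:problem}

Fix any sequence $\delta_k>0$ that tends to zero, however fast. The results do not depend on it.

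\textit{Source.} A random vector $x\in\reals^m$, $m\ge k$, is \emph{admissible} if
\begin{align}
\label{eq:source}
    x=j+Uu+\xi ,
\end{align}
where $j\in\reals^m$ is fixed, $U$ is a fixed $m\times k$ matrix with orthonormal columns, and $u\sim\mathcal N(0,I_k)$. The modeling error $\xi$ may depend on $u$ and satisfies $\bbE\norm{\xi}^2\le\delta_k^2$.

\textit{Transmitter.} A measurable map $f_{k,m}$ from $\reals^m$ to the square-integrable waveforms on an interval, with
\begin{align}
\label{eq:energy}
    \norm{f_{k,m}(x)}^2\le kE\qquad\forall x\in\reals^m .
\end{align}
It depends neither on the law of $x$ nor on the noise level.

\textit{Channel.} AWGN of two-sided spectral density $N/2$ and unlimited bandwidth. After scaling, the output is
\begin{align}
    Y_t=\sqrt t\,f_{k,m}(x)+Z,\qquad t\triangleq 2/N .
\end{align}

\textit{Receiver.} Knows $N$, $j$, $U$ and the law of $x$, and outputs $\bbE[x|Y_t]$.

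\textit{Distortion.} $D_k(N)$ is the supremum of $\frac1k\mmse(x|Y_{2/N})$ over all $m\ge k$ and all admissible sources in $\reals^m$.

\textit{Regime.} A profile is any function $\mF:(0,\infty)\to(0,1]$. It is \emph{achieved} if $\limsup_{k\to\infty}D_k(N)\le\mF(N)$ for every $N>0$. The infimum of the energies $E$ for which some family $\{f_{k,m}\}$ achieves $\mF$ is denoted by $\EU(\mF)$.

The classical quantity $E_{\min}(\mF)$ is defined in the same way for the single source $x=u\in\reals^k$, with \eqref{eq:energy} imposed on average and with shared randomness allowed. Thus $E_{\min}\le\EU$.

\section{Background: Comparison of Gaussian Channels}
\label{s:gauss}

The information and the estimation errors associated with an observation $a(\omega)+Z$ depend on the map $a$ only through the inner products $\ip{a(\omega)}{a(\omega')}$. We use the following facts. They are published in finite dimension and extend to Hilbert spaces by projection.

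\begin{thm}[\cite{GSV,PP}]
\label{thm:immse}
Let $a_1(\omega),a_2(\omega)$ have finite second moments, and let $Y=(\sqrt{\lambda_1}a_1+Z_1,\sqrt{\lambda_2}a_2+Z_2)$. Then $I(\omega;Y)$ is continuous and jointly concave in $(\lambda_1,\lambda_2)\in[0,\infty)^2$, and its derivative in $\lambda_i$ is $\frac12\mmse(a_i|Y)$.
\end{thm}

The next lemma is a standard interpolation. Part (b) is the computation behind the Sudakov--Fernique inequality \cite{Cha}.

\begin{lem}
\label{lem:compare}
Suppose that, for all $\omega,\omega'$,
\begin{align*}
    \norm{a(\omega)-a(\omega')}^2\le\norm{b(\omega)-b(\omega')}^2+c(\omega)+c(\omega').
\end{align*}
\begin{enumerate}
\item[(a)] If $\omega$ is random and $a,b$ have finite second moments, then $I(\omega;a+Z)\le I(\omega;b+Z)+\frac12\bbE c(\omega)$.
\item[(b)] If $c$ is constant, $\nu$ is a multiple of a Gaussian measure on $\reals^k$, and $a,b$ grow at most linearly, then
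\begin{align*}
    \bbE\log\int \e^{\ip{Z}{a}}d\nu\le \bbE\log\int \e^{\ip{Z}{b}}d\nu+\frac c2 .
\end{align*}
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Use the signal $(\sqrt\lambda\,a,\sqrt{1-\lambda}\,b)$, $\lambda\in[0,1]$. In both cases, the derivative in $\lambda$ is
\begin{align*}
    \tfrac14\bbE\left[\norm{a(\omega)-a(\omega')}^2-\norm{b(\omega)-b(\omega')}^2\right].
\end{align*}
In (a), this follows from Th.~\ref{thm:immse}. There, $\omega,\omega'$ are independent draws from the posterior, so each has the prior as its marginal law. In (b), it follows by Gaussian integration by parts, with $\omega,\omega'$ drawn independently from the normalized integrand.
\end{IEEEproof}

\section{Background: Ramsey's Theorem and Exchangeability}
\label{s:ramsey}

\begin{thm}[Ramsey \cite{Ram}]
\label{thm:ramsey}
Given integers $n,c,h$, for all large enough $m$, every $c$-coloring of the $n$-subsets of $\{1,\ldots,m\}$ admits an $h$-set whose $n$-subsets all have one color. Every finite coloring of the $n$-subsets of $\nats$ admits an infinite such set.
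\end{thm}

\begin{thm}[Bochner; de Finetti and Ryll-Nardzewski {\cite[Th.~1.1]{Kal}}]
\label{thm:definetti}
Let $\kappa$ be a positive definite function on $\ints^{(\nats)}$ whose value is unchanged when a zero is inserted anywhere in its argument. Then
\begin{align*}
    \kappa(s)=\kappa(0)\,\bbE\prod_b\chi(s_b),
\end{align*}
where $\chi:\ints\to\mathbb C$ is the characteristic function of a random probability measure on the circle.
\end{thm}

Indeed, if $\kappa(0)>0$, Bochner's theorem makes $\kappa/\kappa(0)$ the characteristic function of a random sequence of angles. All subsequences of this sequence have the same law, so it is conditionally i.i.d.

\section{Main Results}
\label{s:main}

We call a finite measure $\mu$ on $(0,\infty)$ a \emph{spectrum}. It allocates energy to pulses of different widths.

\begin{scheme}[Layered Gaussian PPM]
\label{sch:ppm}\ \\
\textit{\textbf{Transmitter:}}
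\begin{itemize}
\item For each $p>0$, takes the unit-energy pulse $\psi_p(z)=\left(\frac{2p}{\pi k}\right)^{m/4}\e^{-p\norm{z}^2/k}$ on $\reals^m$ and positions it at $x$.
\item Stacks these layers into the function $f_\mu(x):(p,z)\mapsto\sqrt k\,\psi_p(z-x)$, an element of $L^2(\mu\times dz)$.
\item Sends the image of $f_\mu(x)$ under a fixed linear isometry into the space of waveforms.
\end{itemize}
\textit{\textbf{Receiver:}} Estimates $x$ from all the layers jointly by its conditional mean.
\end{scheme}

Every waveform of Sch.~\ref{sch:ppm} has energy $k|\mu|$, and
\begin{align}
\label{eq:kernel}
    \frac{\norm{f_\mu(x)-f_\mu(x')}^2}{2k}=\varphi_\mu\!\left(\frac{\norm{x-x'}^2}{2k}\right),\qquad
    \varphi_\mu(y)\triangleq\int\left(1-\e^{-py}\right)d\mu(p).
\end{align}
The scheme is thus indifferent to $m$, $j$ and $U$. Its distortion is governed by
\begin{align}
\label{eq:Dmu}
    D_\mu(t)\triangleq\text{the smallest minimizer over $y>0$ of }\ \ y-1-\log y+t\varphi_\mu(y).
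\end{align}

\subsection{The Minimum Energy for Every Profile}

\begin{thm}
\label{thm:main}
In the setting of Sec.~\ref{s:problem}, for every profile $\mF$,
\begin{align}
\label{eq:main}
    \EU(\mF)=\inf\left\{|\mu| :\ \mu\text{ is a spectrum and } D_\mu(2/N)\le\mF(N)\ \ \forall N>0\right\}.
\end{align}
With any larger energy, $\mF$ is achieved by Sch.~\ref{sch:ppm}.
\end{thm}

Achievability is proved in App.~\ref{app:ach} and the converse in App.~\ref{app:conv}. Both use the computation of the mutual information in App.~\ref{app:info}. The converse rests on the following geometric result, which is proved in App.~\ref{app:embed}.

\begin{thm}
\label{thm:embed}
Fix $k$ and $E$. For each $m\ge k$, let $f_m$ be an arbitrary map from $\reals^m$ to a Hilbert space, with $\norm{f_m}^2\le kE$. For every finite $\mC\subset\reals^k$ and $\delta>0$, there are $m$, an isometry $v\mapsto j+Uv$ of $\reals^k$ into $\reals^m$, points $x(v)\in\reals^m$, and a spectrum $\mu$ with $|\mu|\le E$, such that for all $v,v'\in\mC$,
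\begin{align}
    \norm{x(v)-j-Uv}&\le\delta, \label{eq:embed1}\\
    \left|\frac{\norm{f_m(x(v))-f_m(x(v'))}^2}{2k}-\varphi_\mu\!\left(\frac{\norm{v-v'}^2}{2k}\right)\right|&\le\delta. \label{eq:embed2}
\end{align}
Given finitely many families $\{f_m\}$, the same $m$, $j$, $U$ and points can serve all of them, each family with its own spectrum.
\end{thm}

The converse extends in two ways, both proved in App.~\ref{app:conv}.

\begin{thm}
\label{thm:ext}
\ 
\begin{enumerate}
\item[(a)] Let the transmitter use arbitrary private randomness and a uniform shared key whose number of values may depend on $k$ but not on $m$. Let \eqref{eq:energy} hold for every outcome. If $\mF$ is achieved, then there is a random spectrum $\mu$, with $|\mu|\le E$, such that $\bbE D_\mu(2/N)\le\mF(N)$ for all $N$.
\item[(b)] Let $m_k/k\to\infty$. Let the deterministic maps $f_{k,m_k}$ satisfy \eqref{eq:energy} and have a Lipschitz constant that does not depend on $k$. If they achieve $\mF$ over the sources \eqref{eq:source} with $m=m_k$ and $\xi=0$, then $E\ge\EU(\mF)$.
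\end{enumerate}
\end{thm}

\subsection{Known Noise Level}

Let $\ENR_{\mathrm U}(D)$ be $\EU(\mF)/N$ for the profile that equals $D\in(0,1)$ at one noise level $N$ and equals $1$ elsewhere. The next theorem is proved in App.~\ref{app:known}.

\begin{thm}
\label{thm:known}
At a known noise level, a single PPM layer is optimal, and
\begin{align}
\label{eq:known}
    2\,\ENR_{\mathrm U}(D)=\inf_{a>0}\ \sup_{\lambda>1}\ \frac{\log\lambda-D(\lambda-1)}{\e^{-a}-\e^{-a\lambda}} .
\end{align}
This quantity is strictly larger than $\log\frac1D$ for every $D\in(0,1)$. It equals $\e(1-D)$ for $D\ge\frac14$, and it is $\log\frac1D+O\!\left(1/\log\frac1D\right)$ as $D\to0$.
\end{thm}

\begin{remark}
By Th.~\ref{thm:ext}(a), the randomization allowed there does not lower \eqref{eq:known}. An unknown $j$ alone, with $m=k$, costs nothing relative to \eqref{eq:shannon} when a dither is available \cite{KZ}.
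\end{remark}

\subsection{The Price of Not Knowing the Subspace}

Define
\begin{align}
\label{eq:Estar}
    \tau(a)\triangleq\inf\left\{t>0:\ \frac{1}{\mF(2/t)}>1+at\right\},\qquad
    E^*(\mF)\triangleq\int_0^\infty\frac{da}{1+a\tau(a)} .
\end{align}

\begin{thm}
\label{thm:e}
For every profile,
\begin{align}
    E^*(\mF)\le E_{\min}(\mF)\le\EU(\mF)\le \e\,E^*(\mF).
\end{align}
For the linear profile, $E_{\min}(\mF_1)=\tE/2$ and $\EU(\mF_1)=\e\tE/2$.
\end{thm}

Hence, the largest possible loss is exactly $10\log_{10}\e\approx4.34$~dB. The proof, in App.~\ref{app:e}, gives an explicit spectrum for every profile that can be achieved with finite energy.

\section{Evaluation for Polynomial Profiles}
\label{s:numeric}

For the profiles \eqref{eq:poly}, a better spectrum is available in closed form; see App.~\ref{app:e}.

\begin{cor}
\label{cor:poly}
For $L>1$ and $\beta=1-1/L$,
\begin{align}
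    \frac{\tE}{2}\,\Gamma(1+\beta)\,\Gamma(1/L)\le\EU(\mF_L)\le\frac{\tE}{2}\,\e^{1-\beta}\beta^\beta\,\Gamma(1/L).
\end{align}
The ratio of the two bounds tends to one as $L\to\infty$.
\end{cor}

For $L=2$, this reads $0.785\,\tE\le\EU(\mF_2)\le1.034\,\tE$. So PPM layers alone, without knowledge of $j$ or $U$, need less energy than the $1.961\,\tE$ of \cite{LK} and the upper bound in \eqref{eq:BT}. The pulses here are multidimensional and are decoded jointly, whereas those of \cite{LK} are scalar. We make no claim about complexity.

\section{Summary and Discussion}
\label{s:summary}

We found the minimum energy of deterministic transmission for every distortion--noise profile, when the source subspace is known only to the receiver and the ambient dimension is unbounded. The optimal scheme is analog.

A quantizer is useful when the receiver's uncertainty is spread over few of its cells. In a space of very high dimension, no fixed partition guarantees this for every possible SI. Th.~\ref{thm:embed} identifies the only feature of a transmitter that survives the worst SI, namely how waveform distance grows with source distance. Gaussian PPM layers realize all such growth laws.

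\section{Future Research}
\label{s:future}

Our general converse gives no useful bound on $m$. It would be interesting to know how fast $m$ must grow with $k$ before discontinuous transmitters lose their advantage. The converse also uses the modeling error $\xi$. We do not know whether Th.~\ref{thm:main} holds with $\xi=0$ for all measurable transmitters.

When $j=0$ and only $U$ is unknown, linear modulation becomes available and the answer changes. That case is not treated here. Nor is efficient decoding of Sch.~\ref{sch:ppm}.

\appendices

\section{The Mutual Information of Sch.~\ref{sch:ppm}}
\label{app:info}

Let $\mathcal M_E$ be the weakly compact set of measures on $[0,\infty]$ of mass at most $E$. For $\mu\in\mathcal M_E$ and $y>0$, define $\varphi_\mu$ and $D_\mu$ by \eqref{eq:kernel} and \eqref{eq:Dmu}. Atoms at $0$ and $\infty$ only add a constant to $\varphi_\mu$, so deleting them leaves $D_\mu$ unchanged. For $t,r>0$, put
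\begin{align}
\label{eq:Psi}
    \Psi_\mu(t,r)\triangleq\min_{y>0}\left\{ry-1-\log y+t\varphi_\mu(y)\right\}.
\end{align}
We record four properties.
\begin{enumerate}
\item[(P1)] All minimizers lie in $[\e^{-1-tE}/r,\,1/r]$, by comparison with $y=1/r$. Weak convergence of $\mu$ gives pointwise convergence of the monotone functions $\varphi_\mu$, and hence uniform convergence on this interval. So $\Psi_\mu(t,r)$ is continuous in $\mu\in\mathcal M_E$.
\item[(P2)] $\Psi_\mu$ is a minimum of affine functions of $r$. Its right and left derivatives in $r$ are the smallest and largest minimizers, respectively. In particular,
\begin{align}
\label{eq:Delta}
    \Delta_h(\mu,t)\triangleq\frac{\Psi_\mu(t,1+h)-\Psi_\mu(t,1)}{h}\ \uparrow\ D_\mu(t)\qquad\text{as }h\downarrow0 .
\end{align}
\item[(P3)] Let $\varphi^*_\mu(A)\triangleq\sup_{y>0}\{\varphi_\mu(y)-Ay\}$. By concavity, $\varphi_\mu(y)=\min_{A\ge0}\{Ay+\varphi_\mu^*(A)\}$. Also, $\log z=\min_y\{zy-1-\log y\}$. Hence
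\begin{align}
\label{eq:dual}
    \Psi_\mu(t,r)=\inf_{A\ge0}\left\{\log(r+tA)+t\varphi^*_\mu(A)\right\}.
\end{align}
\item[(P4)] Let $\mu^P$ be the image of $\mu$ under $p\mapsto\min\{p,P\}$. Then $0\le\varphi_\mu(y)-\varphi_{\mu^P}(y)\le E\e^{-Py}$. By (P1), $\Psi_{\mu^P}(t,r)\to\Psi_\mu(t,r)$ as $P\to\infty$, uniformly in $\mu$.
\end{enumerate}

Let $I_\mu(t,r)\triangleq I(u;\sqrt t f_\mu(u)+Z)$ for $u\sim\mathcal N(0,I_k/r)$. The inner products of $f_\mu$ are invariant under translation, so a nonzero mean of $u$ does not change this value.

\begin{lem}
\label{lem:info}
Fix $t,r,E>0$. Uniformly over spectra with $|\mu|\le E$,
\begin{align*}
    \tfrac2k I_\mu(t,r)+\log r\to\Psi_\mu(t,r)\qquad\text{as }k\to\infty .
\end{align*}
\end{lem}

\begin{IEEEproof}
Drop the subscript $\mu$. By \eqref{eq:kernel}, for every $A\ge0$,
\begin{align}
\label{eq:tangent}
    t\norm{f(v)-f(v')}^2\le tA\norm{v-v'}^2+2kt\varphi^*(A).
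\end{align}
Lem.~\ref{lem:compare}(a) gives $\frac2kI\le\log(1+tA/r)+t\varphi^*(A)$. With \eqref{eq:dual}, this is the upper bound.

For the lower bound, let $\gamma$ be the law of $u$. Then $I=-\bbE\log\mathcal Z$, where
\begin{align*}
    \mathcal Z=\int\exp\left\{\sqrt t\ip{Z}{f(v)-f(u)}-kt\,\varphi\!\left(\tfrac{\norm{v-u}^2}{2k}\right)\right\}d\gamma(v).
\end{align*}
Fix $\eps>0$. Take the slopes of $\varphi$ at the points where it equals $\eps,2\eps,\ldots$, and the slope $0$. These are $n\le E/\eps+1$ numbers $A_i$. Since $\varphi$ and its tangents are nondecreasing,
\begin{align*}
    \varphi(y)\ge\min_i\{A_iy+\varphi^*(A_i)\}-\eps\qquad\forall y\ge0 .
\end{align*}
Therefore $\mathcal Z\le\sum_i\e^{-kt(\varphi^*(A_i)-\eps)}\mathcal Z_i$, with
\begin{align*}
    \mathcal Z_i=\int\exp\left\{\sqrt t\ip{Z}{f(v)-f(u)}-\tfrac{tA_i}{2}\norm{v-u}^2\right\}d\gamma(v).
\end{align*}
Condition on $u$. By \eqref{eq:tangent} and Lem.~\ref{lem:compare}(b), we may replace $f(v)-f(u)$ by $\sqrt{A_i}(v-u)$ at a cost of $\frac{kt}2\varphi^*(A_i)$. The resulting integral is Gaussian, and evaluating it gives
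\begin{align*}
    \bbE[\log\mathcal Z_i\,|\,u]\le\frac{kt}{2}\varphi^*(A_i)-\frac k2\log\left(1+\frac{tA_i}{r}\right)-\frac{tA_i}{2(r+tA_i)}\left(r\norm u^2-k\right).
\end{align*}
The last term is at most $\frac12\big|r\norm u^2-k\big|$ for every $i$, and this has mean at most $\sqrt k$. Since $\norm{f(v)-f(u)}^2\le2kE$, the Gaussian Poincar\'e inequality gives $\Var(\log\mathcal Z_i\,|\,u)\le2ktE$. The largest of the $n$ deviations from the conditional means therefore has mean at most $\sqrt{2nktE}$. Altogether,
\begin{align*}
    I\ge\frac k2\min_i\left\{\log\left(1+\frac{tA_i}{r}\right)+t\varphi^*(A_i)\right\}-kt\eps-\log n-\sqrt k-\sqrt{2nktE}.
\end{align*}
Use \eqref{eq:dual}, let $k\to\infty$, and then let $\eps\to0$.
\end{IEEEproof}

\section{Proof of Th.~\ref{thm:main}: Achievability}
\label{app:ach}

Let $\mu$ be feasible in \eqref{eq:main}. Fix $\eps>0$ and put $E=(1+\eps)|\mu|$. Use Sch.~\ref{sch:ppm} with $\mu_k=(1+\eps)\mu^{P_k}$, where $P_k=1/\delta_k$. Fix $t$.

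Suppose first that $\xi=0$. The distortion $d_k=\frac1k\mmse(u|Y_t)$ then does not depend on $m$, $j$ or $U$. To bound it, take $h\in(0,1)$ and an auxiliary source $u'\sim\mathcal N(0,I_k/(1-h))$. Let $Y'$ be its channel output, and let $W=\sqrt h\,u'+Z'$. Given $W$, the vector $u'$ is Gaussian with covariance $I_k$. By translation invariance,
\begin{align*}
    I(u';Y'|W)=I_{\mu_k}(t,1),\qquad \mmse(u'|Y',W)=kd_k .
\end{align*}
Th.~\ref{thm:immse} and the chain rule give
\begin{align*}
    \frac{hk}{2}\,d_k\le I(u';W|Y')=-\frac k2\log(1-h)+I_{\mu_k}(t,1)-I_{\mu_k}(t,1-h).
\end{align*}
By Lem.~\ref{lem:info} and (P4), with $t'=(1+\eps)t$,
\begin{align*}
    \limsup_k d_k\le\frac{\Psi_\mu(t',1)-\Psi_\mu(t',1-h)}{h}.
\end{align*}
As $h\downarrow0$, the right side tends to the largest minimizer $y'$ in \eqref{eq:Dmu} at $t'$. Adding the optimality inequalities at $t$ and $t'$ gives $\varphi_\mu(y')\le\varphi_\mu(D_\mu(t))$. If $\mu\ne0$, then $\varphi_\mu$ is strictly increasing, so $y'\le D_\mu(t)$. If $\mu=0$, both equal $1$. Thus $\limsup_k d_k\le D_\mu(t)$.

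Now let $\xi$ be arbitrary. Take the estimator of $u$ that is optimal for $\xi=0$, and project its output onto the ball of radius $2\sqrt k$. For $\xi=0$, the projection adds $o(k)$ to the mean squared error. By \eqref{eq:kernel}, $f_{\mu_k}$ has Lipschitz constant $\sqrt{EP_k}$. Given $(u,\xi)$, the output laws with and without $\xi$ thus differ in total variation by at most $\sqrt{tEP_k}\norm\xi$. The squared error is at most $(\norm u+2\sqrt k)^2$. By the Cauchy--Schwarz inequality, its mean increases by
\begin{align*}
    O\!\left(k\sqrt{tEP_k}\,\delta_k\right)=o(k),
\end{align*}
uniformly over admissible sources. Finally, passing from $j+Uu$ to $x$ adds at most $\delta_k$ to the root mean squared error. Hence $\mF$ is achieved with energy $(1+\eps)|\mu|$. \hfill$\blacksquare$

\section{Proof of Th.~\ref{thm:embed}}
\label{app:embed}

The points $x(v)$ will be trains of discrete pulses. Step 1 makes the transmitter insensitive to common shifts of the pulses. Step 2 puts its kernel in product form. Step 3 chooses the shifts so that the kernel depends only on distance.

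Let $\pi\in\reals^{n_0}$ be a pulse, extended by zeros, to be specified in Step 3. Put $\rho(n)\triangleq\sum_i(\pi_i-\pi_{i-n})^2$. Call $\kappa:\ints^{(\nats)}\to\reals$ \emph{realizable} if, for every finite $S\subset\ints^{(\nats)}$ and $\eta>0$, there are arbitrarily large $m$ and points $x_s\in\reals^m$ such that, for all $s,s'\in S$,
\begin{align}
\label{eq:realizable}
    \norm{x_s-x_{s'}}^2=\sum_b\rho(s_b-s'_b),\qquad
    \left|\ip{f_m(x_s)}{f_m(x_{s'})}-\kappa(s-s')\right|\le\eta .
\end{align}
A realizable function is positive definite, and $\kappa(0)\le kE$.

\textit{Step 1: A realizable function exists.}
Fix $M\in\nats$, and let $n=Mn_0$ and $B=n_0+2M$. For an $n$-subset $A$ of $\{1,\ldots,m\}$, let $x_A\in\reals^m$ carry $M$ consecutive copies of $\pi$ on the positions of $A$, taken in increasing order, and zeros elsewhere.

Color each $2n$-subset $T$ of $\{1,\ldots,m\}$ by the array of integers
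\begin{align*}
    \left\lfloor M\ip{f_m(x_A)}{f_m(x_{A'})}\right\rfloor,
\end{align*}
where $A,A'$ range over the $n$-subsets of $T$ and are indexed by their sets of ranks in $T$. By the energy bound, the number of colors is bounded independently of $m$. For large $m$, Th.~\ref{thm:ramsey} gives a monochromatic set of $MB+n$ positions.

Split the first $MB$ of these positions into $M$ consecutive blocks of length $B$. For $s\in S_M\triangleq\{-M,\ldots,M\}^M$, let $A(s)$ consist of one run of $n_0$ consecutive positions in each block $b$, displaced by $s_b$ from the center of that block. Set $x_s=x_{A(s)}$. The distance identity in \eqref{eq:realizable} holds exactly.

The relative order of the elements of $A(s)$ and $A(s')$ depends only on $s-s'$. Complete $A(s)\cup A(s')$ to a $2n$-set using the last $n$ positions. The ranks of $A(s)$ and $A(s')$ in this set again depend only on $s-s'$. So, with $\kappa_M(s)\triangleq\ip{f_m(x_s)}{f_m(x_0)}$,
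\begin{align*}
    \left|\ip{f_m(x_s)}{f_m(x_{s'})}-\kappa_M(s-s')\right|\le 1/M\qquad\text{whenever } s,\,s',\,s-s'\in S_M .
\end{align*}
The functions $\kappa_M$ are uniformly bounded, and the sets $S_M$ increase to the countable set $\ints^{(\nats)}$. A subsequence therefore converges pointwise, and its limit $\kappa$ is realizable.

\textit{Step 2: A realizable function of product form exists.}
Let $e_b$ be the unit vectors of $\ints^{(\nats)}$. By the infinite form of Th.~\ref{thm:ramsey} and diagonalization, there is an infinite $\mathcal B\subset\nats$ such that, for every finite integer sequence $(s_1,\ldots,s_n)$, the limit
\begin{align*}
    \kappa^*(s)\triangleq\lim\kappa\Big(\sum_{i}s_ie_{b_i}\Big),\qquad b_1<\cdots<b_n\text{ in }\mathcal B,\quad b_1\to\infty,
\end{align*}
exists. Relabeling coordinates preserves the distances in \eqref{eq:realizable}, so $\kappa^*$ is realizable. Its value is unchanged by inserting zeros. By Th.~\ref{thm:definetti},
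\begin{align}
\label{eq:product}
    \kappa^*(s)=\kappa^*(0)\,\bbE_\chi\prod_b\chi(s_b).
\end{align}

\textit{Step 3: Random shifts.}
For $b=1,\ldots,\ell$, draw independent $g_b\sim\mathcal N(0,\sigma^2I_k)$ and $\tau_b$ uniform on $[0,1)$. For $v\in\mC$, let $n_b(v)=\lfloor\ip{g_b}{v}+\tau_b\rfloor$ and
\begin{align*}
    s(v)=\big(n_1(v),-n_1(v),\ldots,n_\ell(v),-n_\ell(v),0,0,\ldots\big).
\end{align*}
For a pair $v\ne v'$, put $d=\norm{v-v'}$ and $X_b=n_b(v)-n_b(v')$. The $X_b$ are i.i.d. By \eqref{eq:realizable} and \eqref{eq:product}, the squared distance and the kernel value for this pair are
\begin{align}
\label{eq:pair}
    2\sum_{b=1}^\ell\rho(X_b)\qquad\text{and}\qquad
    K(v,v')\triangleq\kappa^*(0)\,\bbE_\chi\prod_{b=1}^\ell|\chi(X_b)|^2 .
\end{align}

\textit{The mean of $K$.} For real $\theta$, the function $z\mapsto\e^{i\theta(\lfloor z\rfloor-z)}$ has period $1$ and modulus $1$. Its Fourier coefficients $c_n(\theta)$ thus satisfy $\sum_n|c_n(\theta)|^2=1$. Averaging over $\tau_1$ by Parseval's identity, and then over $g_1$, gives
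\begin{align*}
    \bbE\,\e^{i\theta X_1}=\sum_n|c_n(\theta)|^2\,\e^{-(\theta+2\pi n)^2\sigma^2d^2/2}.
\end{align*}
For fixed $\chi$, the function $|\chi|^2$ is the characteristic function of a symmetric random angle $\theta$. Hence $\bbE|\chi(X_1)|^2$, as a function of $y=d^2/(2k)$, is the Laplace transform of a probability measure on $[0,\infty)$. So is its $\ell$th power, and so is the average of that power over $\chi$. Consequently,
\begin{align}
\label{eq:meanK}
    \kappa^*(0)-\bbE K(v,v')=k\,\varphi_\mu\!\left(d^2/(2k)\right)
\end{align}
for a spectrum $\mu$ that does not depend on the pair and has $|\mu|\le\kappa^*(0)/k\le E$.

\textit{The variance of $K$.} Fix $\chi$, and let $h(n)=1-|\chi(n)|^2\in[0,1]$ and $\alpha=\bbE h(X_1)$. Since $1-\cos n\theta\le n^2(1-\cos\theta)$, we have $h(n)\le n^2h(1)$. Also, $\alpha\ge h(1)\Pr(|X_1|=1)$. Therefore
\begin{align*}
    \bbE\, h(X_1)^2\le C\alpha^2,\qquad C\triangleq\frac{\bbE X_1^4}{\Pr(|X_1|=1)^2}<\infty ,
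\end{align*}
and $C$ depends only on $\sigma d$. Let $\lambda=1-h(X_1)$, so that $\bbE\lambda^2\le1-\alpha$. For $\ell\ge2$,
\begin{align*}
    \Var\prod_b|\chi(X_b)|^2=(\bbE\lambda^2)^\ell-(\bbE\lambda)^{2\ell}
    \le\ell\Var(\lambda)\,(\bbE\lambda^2)^{\ell-1}
    \le C\ell\alpha^2\e^{-(\ell-1)\alpha}\le\frac{4C}{\ell}.
\end{align*}
By Jensen's inequality,
\begin{align}
\label{eq:varK}
    \Var K(v,v')\le 4C(kE)^2/\ell .
\end{align}
This bound depends neither on the pulse nor on the transmitter. We may therefore choose $\ell$ before the pulse.

\textit{The distances.} Let $\rho_w$ be the function $\rho$ of the triangular pulse $i\mapsto\max\{w-|i|,0\}$, where $w\in\nats$. Then
\begin{align*}
    2(w-|n|)n^2\le\rho_w(n)\le2wn^2 .
\end{align*}
By dominated convergence, $\bbE\rho_w(X_1)/(2w)\to\bbE X_1^2$ as $w\to\infty$. Moreover, $\big|(\bbE X_1^2)^{1/2}-\sigma d\big|\le1$. Given $\eta>0$, choose $\sigma$ and then $w$ so that
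\begin{align*}
    \left|\frac{\bbE\rho_w(X_1)}{2w\sigma^2}-d^2\right|\le\eta\qquad\text{for all pairs in }\mC .
\end{align*}
Let $\pi$ be the triangular pulse divided by $\sqrt{4w\sigma^2\ell}$. The squared distance in \eqref{eq:pair} is then the average of $\rho_w(X_b)/(2w\sigma^2)$ over $b$.

Choose $\ell$ large. By Chebyshev's inequality and \eqref{eq:varK}, with positive probability all squared distances are within $2\eta$ of $d^2$ and all values of $K$ are within $\eta$ of their means. Fix such an outcome. Realize $\kappa^*$ on $\{s(v):v\in\mC\}$, with accuracy $\eta$ and with $m\ge\max\{k,|\mC|\}$. Call the resulting points $x(v)$. For small $\eta$, \eqref{eq:meanK} gives \eqref{eq:embed2}.

\textit{Step 4: The isometry.}
Fix $v_0\in\mC$. Let $H$ and $H'$ be the Gram matrices of $\{v-v_0\}$ and $\{x(v)-x(v_0)\}$. Their entries differ by at most $3\eta$. The vectors $x(v)-x(v_0)$ are the columns of $O(H')^{1/2}$ for some $O$ with orthonormal columns. The columns of $OH^{1/2}$ form a congruent copy of $\mC-v_0$, and the congruence extends to an isometry of $\reals^k$ into $\reals^m$. The matrix square root is continuous, so \eqref{eq:embed1} holds once $\eta$ is small in terms of $\mC$ and $\delta$.

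For finitely many families, use tuples of colors in Steps 1 and 2, and a union bound in Step 3. \hfill$\blacksquare$

\section{Proofs of the Converse of Th.~\ref{thm:main} and of Th.~\ref{thm:ext}}
\label{app:conv}

We first show that a transmitter whose distances are close to those of PPM cannot have a much smaller distortion.

\begin{lem}
\label{lem:conv}
Fix $E,t,h,\eps>0$. There are $\eta>0$ and $k_0$ such that the following holds for $k\ge k_0$. Let $u\sim\mathcal N(0,I_k)$, and let $\bar u$ be a function of $u$ with $\bbE\norm{\bar u}^2\le k$ and $\bbE\norm{u-\bar u}^2\le\eta^2k$. Let $s(u)$ be a bounded signal and $\mu$ a spectrum with $|\mu|\le E$. Suppose that, for all $u,u'$,
\begin{align}
\label{eq:close}
    \left|\frac{\norm{s(u)-s(u')}^2}{2k}-\varphi_\mu\!\left(\frac{\norm{\bar u-\bar u'}^2}{2k}\right)\right|\le\zeta(u)+\zeta(u'),
\end{align}
where $\bbE\zeta(u)\le\eta$. Then $\frac1k\mmse(u\,|\,\sqrt t\,s(u)+Z)\ge\Delta_h(\mu,t)-\eps$.
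\end{lem}

\begin{IEEEproof}
Let $Y=\sqrt t\,s(u)+Z$ and $W=\sqrt h\,u+Z'$. Compare $\sqrt t\,s$ with $\sqrt{tA}\,\bar u$ by Lem.~\ref{lem:compare}(a). The latter carries at most $\frac k2\log(1+tA)$ nats. By \eqref{eq:dual},
\begin{align}
\label{eq:up}
    \tfrac2kI(u;Y)\le\Psi_\mu(t,1)+2t\eta .
\end{align}
Next, $\varphi_{\mu^P}\le\varphi_\mu$, and $z\mapsto\varphi_{\mu^P}(z^2/2)$ has Lipschitz constant $E\sqrt P$. Lem.~\ref{lem:compare}(a) therefore applies with
\begin{align*}
    a=(\sqrt t f_{\mu^P}(u),\sqrt h\,u),\qquad b=(\sqrt t\,s(u),\sqrt h\,u),\qquad
    c=2kt\left(\zeta(u)+E\sqrt{P/k}\,\norm{u-\bar u}\right).
\end{align*}
Conditioning on $W$ to evaluate the information carried by $a$, we get
\begin{align}
\label{eq:down}
    \tfrac2kI(u;Y,W)\ge\log(1+h)+\tfrac2kI_{\mu^P}(t,1+h)-2t\eta\,(1+E\sqrt P).
\end{align}
Choose $P$ by (P4), then $k_0$ by Lem.~\ref{lem:info}, and then $\eta$. None of these choices depends on $\mu$. Subtracting \eqref{eq:up} from \eqref{eq:down} gives
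\begin{align*}
    \tfrac2kI(u;W|Y)\ge h\left(\Delta_h(\mu,t)-\eps\right).
\end{align*}
By Th.~\ref{thm:immse}, $I(u;W|Y)\le\frac h2\mmse(u|Y)$.
\end{IEEEproof}

\begin{IEEEproof}[Converse of Th.~\ref{thm:main}]
Let $\{f_{k,m}\}$ achieve $\mF$ with energy $E$. For each $k$, let $\bar u$ be the conditional mean of $u$ given a finite partition of $\reals^k$, fine enough that $\bbE\norm{u-\bar u}^2\le\delta_k^2/4$. Let $\mC$ be the range of $\bar u$. Apply Th.~\ref{thm:embed} with $\delta=\delta_k/2$, and call the resulting spectrum $\mu_k$.

By \eqref{eq:embed1}, the source $x=x(\bar u)$ is admissible. It satisfies
\begin{align*}
    \mmse(x|Y_t)^{1/2}\ge\mmse(u|Y_t)^{1/2}-\delta_k .
\end{align*}
By \eqref{eq:embed2}, its waveform satisfies \eqref{eq:close} with $\zeta=\delta_k$. Lem.~\ref{lem:conv} now gives, for all $t,h>0$,
\begin{align}
\label{eq:finite}
    D_k(2/t)\ge\Delta_h(\mu_k,t)-o(1).
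\end{align}
Let $\mu\in\mathcal M_E$ be a limit point of $\{\mu_k\}$. It does not depend on $t$ or $h$. By (P1), $\mF(2/t)\ge\Delta_h(\mu,t)$. By \eqref{eq:Delta}, $\mF(2/t)\ge D_\mu(t)$ for every $t$. Deleting the atoms at $0$ and $\infty$ leaves a feasible spectrum of mass at most $E$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Th.~\ref{thm:ext}(a)]
Fix $k$, and take $\bar u$ and $\mC$ as above. We first bound the amount of private randomness.

At $t=k$, the output law for a waveform $s$ has density $L_s=\exp\{\sqrt t\ip Zs-t\norm s^2/2\}$ relative to the noise law, and $\bbE L_s^2\le\e^{k^2E}$. For given $m$, $x$ and key, draw $n$ waveforms independently from the transmitter. The average of their densities has expected $L^1$ distance at most $(\e^{k^2E}/n)^{1/2}$ from the true output density. Fix a list of $n$ waveforms that attains this bound. By data processing, the bound also holds for all $t\le k$.

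The source that we will use has finite support, of diameter at most $\operatorname{diam}\mC+\delta_k$. We can thus choose $n$, independently of $m$, so that sending a uniformly drawn list entry changes its mean squared error by at most $1$ for all $t\le k$.

Reveal the list index to the receiver. The transmitter is now a uniform mixture of finitely many deterministic families. Apply Th.~\ref{thm:embed} to all of them at once, and Lem.~\ref{lem:conv} to each. This gives \eqref{eq:finite} with $\Delta_h(\mu_k,t)$ replaced by $\int\Delta_h(\mu,t)\,d\Pi_k(\mu)$, for a probability law $\Pi_k$ on $\mathcal M_E$. Take a weak limit point of $\{\Pi_k\}$. Then (P1), \eqref{eq:Delta} and monotone convergence complete the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Th.~\ref{thm:ext}(b)]
Concentration of measure replaces Th.~\ref{thm:embed}. Write $f=f_{k,m_k}$ and $m=m_k$, and let $\Lambda$ be the Lipschitz constant. Fix $R\ge1$ and $\eta\in(0,1)$.

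Let $g\in\reals^m$ and $G\in\reals^{m\times k}$ have i.i.d.\ $\mathcal N(0,1/m)$ entries, and put $j=\sqrt{kR}\,g$. For $v,v'$ on the sphere of radius $\sqrt k$, let
\begin{align*}
    y=\frac{\norm{v-v'}^2}{2k},\qquad Q(v,v')=\frac{\norm{f(j+Gv)-f(j+Gv')}^2}{2k}.
\end{align*}
The vectors $j+Gv$ and $j+Gv'$ have the same white Gaussian law, with correlation $1-y/(R+1)$. Expanding $f$ in Hermite polynomials gives
\begin{align*}
    \bbE Q(v,v')=\sum_{n\ge1}c_n\left[1-\left(1-\frac y{R+1}\right)^n\right],\qquad c_n\ge0,\quad\sum_nc_n\le E .
\end{align*}
Let $\mu_k$ put mass $c_n$ at $n/(R+1)$. For $z\in[0,1]$, we have $0\le\e^{-nz}-(1-z)^n\le z/2$. Since $y\le2$, it follows that $|\bbE Q-\varphi_{\mu_k}(y)|\le E/(R+1)$.

As a function of the standardized entries of $(g,G)$, $Q(v,v')$ has Lipschitz constant $4\Lambda\sqrt{E(R+1)/m}$. Take an $\eta\sqrt k$-net of the sphere with at most $(3/\eta)^k$ points. Since $m/k\to\infty$, Gaussian concentration and a union bound show that, with probability tending to one, $|Q-\bbE Q|\le\eta$ on all pairs of the net. With probability tending to one, all singular values of $G$ are also within $\eta$ of $1$ \cite[Chs.~4, 5]{Ver}. Fix such an outcome, and let $U$ be the polar factor of $G$.

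Put $s(u)=f(j+Uu)$ and $\bar u=\sqrt k\,u/\norm u$, so that $\bbE\norm{u-\bar u}^2=O(1)$. The Lipschitz property lets us pass from the net to the sphere, from $G$ to $U$, and from $\bar u$ to $u$. This gives \eqref{eq:close} with
\begin{align*}
    \zeta(u)=\frac{E}{R+1}+C'\left(\eta+\frac{\norm{u-\bar u}}{\sqrt k}\right),
\end{align*}
where $C'$ depends only on $\Lambda$ and $E$. Let $R\to\infty$ and $\eta\to0$ slowly with $k$. Lem.~\ref{lem:conv} gives \eqref{eq:finite} for these sources, and we conclude as before.
\end{IEEEproof}

\section{Proof of Th.~\ref{thm:known}}
\label{app:known}

Absorb $t=2/N$ into $\mu$, so that $t=1$ and $|\mu|=2\ENR$. Denote the right side of \eqref{eq:known} by $c(D)$. It is nonincreasing in $D$. The function in \eqref{eq:Dmu} is no larger at $D$ than at any point above $D$ if and only if
\begin{align}
\label{eq:cond}
    \int\e^{-pD}\left(1-\e^{-pD(\lambda-1)}\right)d\mu(p)\ge\log\lambda-D(\lambda-1)\qquad\forall\lambda>1 .
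\end{align}
This condition implies $D_\mu(1)\le D$, and it holds when $D=D_\mu(1)$.

Suppose that \eqref{eq:cond} holds. Let the measure $\e^{-pD}d\mu(p)$ have mass $b$ and, after normalization, mean $\bar p$. Replace $\mu$ by one atom of mass $b\e^{\bar pD}$ at $\bar p$. By Jensen's inequality, the left side of \eqref{eq:cond} does not decrease, and $|\mu|$ does not increase. With $a=\bar pD$, the least mass compatible with \eqref{eq:cond} is therefore $c(D)$. Since $c$ is nonincreasing, Th.~\ref{thm:main} gives \eqref{eq:known}.

Let $c_a$ be the supremum in \eqref{eq:known}, and let $g=D-1-\log D$. Taking $\lambda\downarrow1$ and $\lambda=1/D$ gives
\begin{align*}
    c_a\,a\e^{-a}\ge1-D,\qquad c_a\,\e^{-a}\ge g .
\end{align*}
The first inequality shows that $c(D)\ge\e(1-D)$ and that $c_a\to\infty$ as $a\to0$. The sum of the two shows that $c_a\ge\frac{\e^a}{1+a}\log\frac1D$. Hence $c(D)>\log\frac1D$.

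For $D\ge\frac14$, the function $(1/\lambda-D)\e^\lambda$ is nonincreasing, because $1/\lambda-1/\lambda^2\le\frac14$. Thus $1/\lambda-D\le(1-D)\e^{1-\lambda}$ for $\lambda\ge1$. Integrating gives $c_1\le\e(1-D)$.

For small $D$, take $b=g+1/g$ and $a=1/b$. With $z=\lambda-1$, the numerator in \eqref{eq:known} is at most $\min\{\log(1+z),g\}$. We claim that $b(1-\e^{-z/b})$ is at least this minimum. For large $g$, the claim holds at $z_1=\e^g-1$, and hence for $z\ge z_1$. It also holds on $[0,z_1]$, because $b(1-\e^{-z/b})-\log(1+z)$ vanishes at $0$, increases, and then decreases. Therefore
\begin{align*}
    c(D)\le b\e^{1/b}=g+1+O(1/g)=\log\tfrac1D+O\!\left(1/\log\tfrac1D\right). \tag*{$\blacksquare$}
\end{align*}

\section{Proofs of Th.~\ref{thm:e} and Cor.~\ref{cor:poly}}
\label{app:e}

The function in \eqref{eq:Dmu} increases for $y\ge1$. Hence $\mu$ is feasible in \eqref{eq:main} whenever
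\begin{align}
\label{eq:suff}
    t\varphi_\mu'(y)\ge\frac1y-1\qquad\text{for all $t>0$ and }\mF(2/t)<y<1 .
\end{align}

\textit{The bound $\EU\le\e E^*$.} Assume that $E^*<\infty$, and let $p(a)=1+a\tau(a)$. Let $\mu$ be the image under $p$ of the measure $\e\,da/p(a)$ on $\{a>0:p(a)<\infty\}$. Then
\begin{align*}
    |\mu|=\e E^*,\qquad \varphi_\mu'(y)=\int_0^\infty\e^{1-yp(a)}\,da .
\end{align*}
Take $t$ and $y$ as in \eqref{eq:suff}, and $0<a\le(1/y-1)/t$. Then $1+at\le1/y<1/\mF(2/t)$, so $\tau(a)\le t$ and $yp(a)\le1$. The integrand is at least $1$ for all these $a$, which proves \eqref{eq:suff}.

\textit{The bound $E^*\le E_{\min}$.} As in \cite{RFZ,TDS}, we give the receivers an auxiliary noisy look at the source. We combine it with the joint concavity of \cite{PP}. For a classical code with distortion $d(t)$, let
\begin{align*}
    J(t,h)=\tfrac2kI(u;Y_t,\sqrt h\,u+Z'),
\end{align*}
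conditioned on the shared randomness. By Th.~\ref{thm:immse}, $J$ is jointly concave. Also, $J(0,h)=\log(1+h)$. The usual Gaussian bounds give
\begin{align*}
    \log\frac1{d(t)}\le J(t,0)\le tE,\qquad J(t,h)\le J(t,0)+\log(1+h\,d(t)).
\end{align*}
Suppose that $d(t)\le1/(1+At)$, and let $t'\ge t$ and $\theta=t/t'$. The point $(t,A(t'-t))$ equals $\theta(t',0)+(1-\theta)(0,At')$. Concavity therefore gives
\begin{align*}
    \theta J(t',0)+(1-\theta)\log(1+At')\le J(t,0)+\log\frac{1+At'}{1+At}.
\end{align*}
In terms of $V(t,A)\triangleq[J(t,0)-\log(1+At)]/t$, this says that $V(t',A)\le V(t,A)$.

Take $0=A_0<A_1<\cdots<A_n$ with $\tau(A_n)<\infty$, and $\eta>0$. Choose $t_i\le\tau(A_i)+\eta$ with $1/\mF(2/t_i)>1+A_it_i$. Replacing $t_i$ by $\min_{l\ge i}t_l$, we may assume that $t_1\le\cdots\le t_n$. If the codes achieve $\mF$, then $d(t_i)\le1/(1+A_it_i)$ for large $k$. Since $V(t_1,0)\le E$ and $V(t_n,A_n)\ge0$,
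\begin{align*}
    E\ge\sum_{i=1}^n\left[V(t_i,A_{i-1})-V(t_i,A_i)\right]=\sum_{i=1}^n\int_{A_{i-1}}^{A_i}\frac{da}{1+at_i}.
\end{align*}
Let $\eta\to0$. Then $E$ is at least every lower Riemann sum of the nonincreasing integrand in \eqref{eq:Estar}. Thus $E\ge E^*$.

\textit{The linear profile.} Here $\tau(a)=0$ for $a<\tE/2$, and $\tau(a)=\infty$ otherwise. So $E^*=\tE/2$, which linear modulation attains in the classical problem. For any spectrum, stationarity in \eqref{eq:Dmu} and $z\e^{-z}\le1/\e$ give
\begin{align*}
    1-D_\mu(t)=tD_\mu(t)\,\varphi'_\mu(D_\mu(t))\le t|\mu|/\e .
\end{align*}
Feasibility requires $1-D_\mu(t)\ge\tE t/(2+\tE t)$. Letting $t\to0$ gives $|\mu|\ge\e\tE/2$. This completes the proof of Th.~\ref{thm:e}.

\textit{Proof of Cor.~\ref{cor:poly}.} By scaling, take $\tE=2$. Then $a\tau(a)=a^{1/\beta}$, so
\begin{align*}
    E^*=\int_0^\infty\frac{da}{1+a^{1/\beta}}=\Gamma(1+\beta)\Gamma(1-\beta).
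\end{align*}
In \eqref{eq:suff}, $1/y-1\le t^L$. It thus suffices that $\varphi_\mu'(y)\ge(1/y-1)^\beta$ on $(0,1)$. Take
\begin{align*}
    d\mu(p)=\e^{1-\beta}\beta^\beta\,\frac{(p-1)^{\beta-1}}{p\,\Gamma(\beta)}\,dp,\qquad p>1 .
\end{align*}
Then $\varphi_\mu'(y)=(\beta/\e)^\beta\e^{1-y}y^{-\beta}$. The required inequality is $z^\beta\le(\beta/\e)^\beta\e^z$ at $z=1-y$, which holds for all $z>0$. Finally,
\begin{align*}
    |\mu|=\int_0^\infty\varphi'_\mu(y)\,dy=\e^{1-\beta}\beta^\beta\,\Gamma(1-\beta). \tag*{$\blacksquare$}
\end{align*}

\end{document}
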